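\documentclass[letterpaper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Efficiency of Equilibria with Monetary Trades between Network Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the PacketEconomy of Efraimidis and Koutsiamanis, the $q$ packets of a router queue are paired at random $b$ times per round and may swap positions for money. Their main theorem is that some Nash equilibrium has trades. We prove guarantees for all equilibria of forward-looking packets that observe the queue, have linear values with deadlines, and trade by offer and reply at a posted price per position. If the price strictly separates buyers from sellers, subgame-perfect equilibria exist and all of them have trades. If, in addition, there are no packet failures, the buyers have a common value, the sellers' deadlines lie between $kq\ge 2q$ and $D$, and there are $n\ge 9\sqrt{q/b}\,\ln D$ buyers, then all of them realize at least a fraction $1-(k-1)^{-2}$ of the gain of an ideal central scheduler over FIFO. We also consider failure-free queues in which the sellers have a common value and deadline, are paid their compensatory price, and break ties in favor of selling. There, every equilibrium gives the buyers the optimal bandwidth up to $o(1)$ when $n/\sqrt{q/b}\to\infty$. The order $\sqrt{q/b}$ cannot be lowered by any trading strategies.
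\end{abstract}

\section{Introduction}

Efraimidis and Koutsiamanis~\cite{EK} brought the random-matching models of money of Kiyotaki and Wright~\cite{KW} and Gintis~\cite{Gi} into a router queue. In their PacketEconomy, waiting packets meet in random pairs, and the rear packet of a pair may pay to exchange positions with the front one. The main result~\cite[Theorem~1]{EK} is that, for appropriate utility functions, there is a Nash equilibrium (NE) with trades.

That theorem assumes that a packet disregards its influence on the other packets. It does not identify the equilibrium or bound its quality, and the profile in which nobody trades is also a NE. The quantitative analysis in~\cite{EK} shows that one packet which buys at every opportunity has delay of order $\sqrt q$ in a queue of length $q$. Several competing buyers are treated through examples and experiments. Thus it remains to decide whether rational packets must trade, and how much of the possible gain they collect.

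Markets for queue positions have been studied under other trading rules. Rosenblum~\cite{Ro} shows that fully informed customers who buy and sell positions among themselves allocate waiting time optimally. With private costs, Gershkov and Schweinzer~\cite{GS} show that first-come-first-served rights obstruct efficient reordering, and Yang, Debo and Gupta~\cite{YDG} design optimal auctions for trading time. Erlichman and Hassin~\cite{EH} analyze a fixed fee per overtaken customer. Lloret-Batlle and Jayakrishnan~\cite{LJ} study coalitional trades in parallel queues. In contrast to these models, a packet can deal only with the partner that chance gives it, and the opportunities expire as the queue moves. We know of no earlier efficiency bound for equilibria of the PacketEconomy.

In this work, we bound the quality of all subgame-perfect equilibria (SPE), in the spirit of the price of anarchy~\cite{KP} and its sequential version~\cite{PST}. The negotiation within a pair is left open in~\cite{EK}. We fix a simple one, an offer followed by a reply at a posted price per position. The price divides the queue into $n$ business packets, which want to buy, and $q-n$ economy packets. There are $b$ trading periods per round.

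\vspace{0.2cm}
\noindent{\bf Contribution.} Our results are the following. Only the first is extended to packet failures, which are also left out of the delay analysis of~\cite{EK}.
\begin{itemize}
\renewcommand{\labelitemi}{$\bullet$}
\item At every price that strictly separates the two classes, a stationary SPE exists and \emph{every} SPE has trades (Theorem~\ref{the:trade}).
\item At such a price, \emph{every} SPE obtains at least a fraction $1-(k-1)^{-2}$ of the optimal gain in wealth, provided that the business packets have a common value, the economy deadlines lie in $[kq,D]$ with $k\ge2$, and $n\ge9\sqrt{q/b}\,\ln D$ (Theorem~\ref{the:strict}). For the deadline $4q$ used in~\cite{EK}, the fraction is $8/9$.
\item If the economy packets have a common value and are paid their compensatory price, there is an explicit pure SPE whose strategies use only local data (Theorem~\ref{the:explicit}).
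\item If they also have a common deadline and break ties in favor of selling, every SPE gives the business packets the optimal bandwidth up to an additive $O((q/(bn^2))^{1/13})$ (Theorem~\ref{the:optimal}). If that deadline is at least $(1+\varepsilon)q$, the mean business delay is $\Theta_\varepsilon(n+\sqrt{q/b})$ for every $n$, and no strategies achieve a smaller order (Theorem~\ref{the:delay}).
\end{itemize}

\vspace{0.2cm}
\noindent{\bf Outline.} Section~\ref{sec:prelim} fixes terminology and Section~\ref{sec:model} defines the economy. Section~\ref{sec:eq} treats the existence of equilibria with trades. Section~\ref{sec:sched} gives the scheduling benchmarks, and Section~\ref{sec:effect} compares the equilibria with them. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

The players are individual packets, and they observe the history of the queue. A strategy prescribes a possibly random action after each history at which the packet moves. A profile is a SPE if, after every history, no packet can raise its utility by changing its own strategy. A deviation may depend on the history, and the reactions of all other packets are taken into account. Every SPE is a NE. A profile is \emph{stationary} if actions depend only on the current state.

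In sums over the first $T$ rounds, $O(1)$ denotes a quantity bounded independently of $T$, and $o(1)$ refers to $T\to\infty$ with the economy fixed.

\section{An Economy for Forward-Looking Packets}
\label{sec:model}

We use Scenario~1 of~\cite{EK}. Packet failures are absent except in Remark~\ref{rem:fail}.

\textbf{The Network Model.}
Window-based flows with constant windows of total size $q\ge4$ share a router. We call each window position a \emph{slot}. In every round one packet is served, and at the end of the round a new packet of the same slot is born at the tail of the queue. \emph{Time $t$} means the end of round $t$.

The \emph{ticket} of a packet is the round in which it will be served if it makes no more trades. In round $t$, position $x\in\{0,\dots,q-1\}$ carries ticket $t+x$. A packet born at time $u$ receives ticket $u+q$. If it is served in round $z$, it is \emph{present} at times $u,\dots,z-1$, and its delay is $d=z-u$. At time $0$ the queue holds packets born at times $1-q,\dots,0$, in this order.

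\textbf{Packet Values.}
Slot $i$ has an integer deadline $D_i\ge q+1$. Its packets have value $V_i-c_id\ge0$ for $d\le D_i$, where $c_i\ge0$. We refer to $V_i$ as the value of the slot. A packet born at time $u$ is \emph{due} at $u+D_i$. A ticket is \emph{admissible} for a packet if it does not exceed its due date.

\textbf{Packet Trades.}
Each round has $b$ trading periods, where $1\le b\le(q-2)/2$. In each period the $q-1$ idle packets, at positions $1,\dots,q-1$, are paired by a fresh uniformly random maximum matching. Two given idle packets meet with probability $\mu$, which is $1/(q-2)$ or $1/(q-1)$ according to parity. Put
\[
L=1/\sqrt{b\mu},\qquad\text{so that}\qquad \sqrt2\le\sqrt{(q-2)/b}\le L\le\sqrt{q/b}\;.
\]
First, each front packet may \emph{offer} a swap, provided that its partner's ticket is admissible for it. Then each rear packet with an offer \emph{accepts} or declines. If it accepts, the tickets are exchanged and it pays its partner $p$ per position gained, where $p$ is the posted price. Any packet may take either side of a trade. The final balance of a packet is $p(d-q)$. Balances are therefore bounded, and we take the account limits wide enough not to bind.

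\textbf{Benefit and Utility.}
The benefit of a packet is its value plus its balance. As in~\cite{EK}, the utility of a window-based packet is its benefit per round. Under uncertainty we take expected benefit divided by expected delay, which is the form that a stationary time average has. With expectations conditional on the history, the utility is
\begin{equation}
\label{equ:utility}
\frac{\E[V_i-c_id+p(d-q)]}{\E[d]}=p-c_i+\frac{V_i-pq}{\E[d]}\;.
\end{equation}
A slot and its packets are of class \emph{business} if $V_i>pq$, and of class \emph{economy} otherwise. We assume that the number $n$ of business slots satisfies $1\le n\le q-1$. By~(\ref{equ:utility}), a business packet minimizes $\E[d]$, a packet with $V_i<pq$ maximizes $\E[d]$, and a packet with $V_i=pq$ is indifferent.

The price is \emph{strict} if $V_i<pq$ for all economy slots. Such a price exists unless all $V_i$ are equal, in which case all feasible schedules create the same wealth~\cite{EK}. The price is \emph{compensatory} if $V_i=pq$ for all economy slots.

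\textbf{Simple Strategies.}
A \emph{myopic} business packet accepts every offer and makes none. A \emph{myopic} economy packet offers whenever it may and never accepts. These are the myopic rules of~\cite{EK} at the posted price, with ties broken in favor of selling. A \emph{cautious} economy packet never accepts, and offers in round $t$ exactly when its due date is at least $t+q-1$.

\section{Equilibria with Monetary Trades}
\label{sec:eq}

We start with a version of the usual fixed-point argument for stochastic games~\cite{Fi}.

\begin{lemma}
\label{lem:exist}
A stationary SPE exists at every price. At a compensatory price, there is one in which all economy packets are myopic.
\end{lemma}

\begin{proof}
A state records the order of the slots, the ages of the packets, the number of the trading period, the pairing and, at the reply stage, the offers. There are finitely many states, so the stationary profiles form a finite product of simplices. By~(\ref{equ:utility}), we may give each packet the payoff $-d$, $d$ or $0$.

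Consider a state, a packet that moves there, and one of its actions. Its expected payoff from this action, when all other current and future moves follow a stationary profile $\sigma$, is a polynomial in $\sigma$, because lifetimes are bounded. Map $\sigma$ to the set of stationary profiles that use only maximizing actions. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At the fixed point no packet gains by changing one move. By backward induction over its bounded lifetime, it gains from no deviation at all.

For the second claim, allow the economy packets only their myopic actions in this argument. They are indifferent among all outcomes, so the resulting profile is a SPE of the unrestricted game.\qed
\end{proof}

\begin{theorem}
\label{the:trade}
At every strict price a stationary SPE exists, and every SPE has trades. More precisely, in every SPE and after every history up to a time $t$, a trade occurs within the next $2q$ rounds with probability at least $\mu$. Every packet has, at birth, at least the utility it would have without trades.
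\end{theorem}

\begin{proof}
Existence is Lemma~\ref{lem:exist}. The last claim holds because a packet may refuse to trade.

Until a trade occurs, the queue rotates deterministically. In the cyclic order of the slots, some economy slot is directly followed by a business slot. On the trade-free continuation there is a round in $(t+q,t+2q]$ in which these two slots occupy positions $1$ and $2$. Their packets were born after time $t$ and have not traded, so the swap is admissible. With probability $\mu$, independently of the past, the two positions are paired in the last period of that round.

Suppose that this happens. If the business packet accepts an offer, it is served in the next round, and otherwise it is served later. So it accepts. Hence the economy packet is served in the next round if it makes no offer, and later if it makes one. So it offers, and the trade takes place.\qed
\end{proof}

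\begin{remark}
\label{rem:fail}
In~\cite{EK}, with probability $p_f<1$ a replacement packet is up to $q-1$ rounds late, and the lost rounds are added to the delay of the packet just served. Suppose that they are charged at the rate $c_i$, and let $f$ be their mean number per packet. A packet whose scheduled delay at entry is $d_0$ has utility
\[
p-c_i+\frac{V_i-p(d_0+f)}{\E[d]+f}\;,
\]
where $d$ is its delay in the queue. This is still monotone in $\E[d]$, and the state space is still finite, so a stationary SPE exists. Define the classes and strictness with $p(q+f)$ in place of $pq$. With probability $(1-p_f)^{3q}$ the next $3q$ rounds have no failure, and then the queue is full after the first $q$ of them. The proof above shows that, in every SPE at a strict price, a trade occurs within $3q$ rounds with probability at least $\mu(1-p_f)^{3q}$.
\end{remark}

At a compensatory price there is also an equilibrium in which a packet uses only its own class and due date. It remains an equilibrium against packets that see everything.

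\begin{theorem}
\label{the:explicit}
At a compensatory price, myopic business packets and cautious economy packets form a SPE.
\end{theorem}

\begin{proof}
Economy packets are indifferent. Fix a business packet $P$ and a history at which it moves. Compare a run in which $P$ conforms with one in which it deviates arbitrarily. As long as the two runs have served the same slots, use the same pairings of slots in both. Let $z$ be the round in which $P$ is served in the conforming run, and call a ticket \emph{early} if it is less than $z$. In that run the ticket of $P$ never increases, so it is never early.

We claim that, until round $z$, each early ticket has the same holder in both runs. This is true initially. Serving an early ticket preserves it, since the new ticket goes to the same slot in both runs. Now consider a pair of slots.
\begin{itemize}
\item If both hold early tickets, neither packet is $P$, and they act identically in the two runs.
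\item If neither does, no early ticket changes hands.
\item Otherwise the front packet holds an early ticket. Its decision to offer does not depend on its partner's ticket, so it is the same in both runs. If the partner is not $P$, the reply depends only on its class. If the partner is $P$, there is no offer, since the conforming $P$ would obtain an early ticket.
\end{itemize}
This proves the claim. Hence the deviating $P$ is not served before round $z$.\qed
\end{proof}

\section{The Scheduling Problem}
\label{sec:sched}

Let $r_i(T)$ be the expected fraction of the first $T$ rounds in which slot $i$ is served. Let $\rho(T)$ be the sum of $r_i(T)$ over the business slots, and call $\rho=\liminf_T\rho(T)$ the \emph{business bandwidth}.

The delays of the packets of one slot that are born up to time $T$ add up to $T+O(1)$. As in Little's law~\cite{Li}, the mean business delay is therefore $n/\rho$. For the same reason, if every packet of slot $i$ born after time $0$ has conditional expected delay at least $a$ at birth, then
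\begin{equation}
\label{equ:rate}
r_i(T)\le 1/a+o(1)\;.
\end{equation}
Payments cancel in the total wealth. With $V^*=\max_iV_i$, the wealth per round is
\begin{equation}
\label{equ:wealth}
W=\liminf_T\Big(V^*-\sum_ic_i-\sum_i(V^*-V_i)\,r_i(T)\Big)\;.
\end{equation}
Let $W_0$ be this expression with $r_i=1/q$, which is the wealth rate of FIFO. Let $W^*$ be the same expression with $r_i=1/D_i$, and put
\[
\rho^*=1-\sum_{i\ \mathrm{economy}}1/D_i\;.
\]
These benchmarks correspond to the ideal trades of~\cite{EK}.

\begin{lemma}
\label{lem:bench}
Every schedule that respects the deadlines has $W\le W^*$ and $\rho\le\rho^*$. Every strategy profile of the economy also has $\rho\le2n/L$.
\end{lemma}

\begin{proof}
Slot $i$ is served at least once in any $D_i$ consecutive rounds, which gives the first claim. For the second, let $m=\lfloor L\rfloor<q$. A packet born at time $u$ has delay at most $m$ only if it meets the holder of a ticket at most $u+m$. In round $u+j$, where $1\le j\le m$, there are $m-j$ such idle tickets. So this event has probability at most $b\mu\,m(m-1)/2\le1/2$. Hence $\E[d]\ge(m+1)/2\ge L/2$, and~(\ref{equ:rate}) applies.\qed
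\end{proof}

\section{The Effect of Trades}
\label{sec:effect}

\subsection{All Equilibria at a Strict Price}

A packet may refuse a trade because it expects a better one, or because of how others would react. Near the head of the queue, however, no such consideration can make a business packet refuse. Let $K=\lfloor L/\sqrt2\rfloor$. Since $L\ge\sqrt2$, we have $K\ge L/(2\sqrt2)\ge L/3$.

\begin{lemma}
\label{lem:accept}
In every SPE and after every history, a business packet at a position $x\ge2y$ accepts an offer of a position $y\le K$.
\end{lemma}

\begin{proof}
Let the current round be $t$, and let $t+R$ be the round in which the packet is served. By accepting and making no offers, it secures $R\le y$.

Suppose that it declines. For $m<2y$, the event $R\le m$ requires a later meeting with the holder of a ticket at most $t+m$. In round $t+j$, where $0\le j\le m$, there are $m-j$ such idle tickets. Hence $\Pr[R\le m]\le m(m+1)/(2L^2)$, whatever the strategies are. Therefore
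\[
\E[R]\ge\sum_{m=0}^{2y-1}\Big(1-\frac{m(m+1)}{2L^2}\Big)\ge2y-\frac{4y^3}{3L^2}\ge\frac{4y}{3}>y\;.
\]
Declining is strictly worse.\qed
\end{proof}

\begin{lemma}
\label{lem:seller}
Suppose that the business packets accept all offers described in Lemma~\ref{lem:accept}. If $n\ge9L\ln D_i$, then a cautious economy packet of slot $i$ born after time $0$ has $\E[d]\ge D_i-q$ at birth, whatever else the other packets do.
\end{lemma}

\begin{proof}
Let the packet be born at time $u$. Its ticket never decreases, so $d\ge q$. Fix $z$ with $u+q\le z\le u+D_i-q$, and suppose that the packet is served in round $z$. Then, in all $bK$ periods of rounds $z-K,\dots,z-1$, it is idle at a position at most $K$ and is ready to offer. In none of them can it meet a business packet at a position at least $2K$, because the resulting trade would raise its ticket to at least $z+K$.

At least $n-2K$ business packets occupy such positions in every period. Conditioning on the past one period at a time, the probability of service in round $z$ is at most
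\[
\big(1-\mu(n-2K)\big)^{bK}\le\exp\Big(\frac{2K^2-Kn}{L^2}\Big)\le\exp\Big(1-\frac{n}{3L}\Big)\le D_i^{-2}\;.
\]
Summing over $z$ gives $\Pr[d\le D_i-q]\le1/D_i$. Thus $\E[d]\ge(D_i-q+1)(1-1/D_i)\ge D_i-q$.\qed
\end{proof}

\begin{theorem}
\label{the:strict}
Let the price be strict, and let $n\ge9L\ln D_i$ for every economy slot $i$. Then every SPE satisfies
\[
\rho\ge1-\sum_{i\ \mathrm{economy}}\frac1{D_i-q}\;.
\]
If, moreover, the business slots have a common value and all economy deadlines are at least $kq$, where $k\ge2$, then every SPE satisfies
\[
W-W_0\ge\Big(1-\frac1{(k-1)^2}\Big)(W^*-W_0)\;.
\]
With a compensatory price in place of a strict one, the same statements hold for the equilibrium of Theorem~\ref{the:explicit}.
\end{theorem}

\begin{proof}
At a strict price an economy packet maximizes $\E[d]$, and it can deviate to the cautious strategy. Lemma~\ref{lem:accept} holds also after this deviation. By Lemma~\ref{lem:seller}, the packet has $\E[d]\ge D_i-q$ in equilibrium. In the equilibrium of Theorem~\ref{the:explicit}, Lemma~\ref{lem:seller} applies directly. In both cases~(\ref{equ:rate}) gives $r_i(T)\le1/(D_i-q)+o(1)$, and the first bound follows.

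For the second bound, the business slots have value $V^*$, so only economy slots contribute to the last sum in~(\ref{equ:wealth}). For each of them,
\[
\frac1q-\frac1{D_i-q}=\Big(1-\frac1{(D_i/q-1)^2}\Big)\Big(\frac1q-\frac1{D_i}\Big)\;.
\]
Multiply by $V^*-V_i$, use $D_i/q\ge k$, and sum.\qed
\end{proof}

The economy flows in this theorem may all have different values, costs and deadlines. The business slots have a common value whenever $pq$ lies between the two largest distinct values.

\subsection{Approaching the Ideal Bandwidth}

Theorem~\ref{the:strict} allows an economy packet to leave $q$ rounds of its deadline unused. We now remove this loss, and the logarithm, when the economy packets are myopic and have a common deadline $D$. For the rest of this section we assume such a deadline, so that $\rho^*=1-(q-n)/D$.

\begin{definition}
A profile is \emph{competitive} if the economy packets are myopic and, after every history, no business packet can lower its expected delay by switching to the myopic strategy.
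\end{definition}

Every SPE with myopic economy packets is competitive. At a compensatory price these are the SPE in which economy packets break ties in favor of selling, and they exist by Lemma~\ref{lem:exist}. The profile in which all packets are myopic is competitive at every price.

\textbf{Unused Delay.}
If round $u$ serves an economy packet, let $s_u\in[0,D]$ be its due date minus $u$. Otherwise let $s_u=0$. The delays $D-s_u$ of the economy packets served up to round $T$ add up to $(q-n)T+O(1)$. Hence
\begin{equation}
\label{equ:loss}
\rho^*-\rho(T)=\frac1T\,\E\sum_{u=1}^T\frac{s_u}D+o(1)\;.
\end{equation}
To measure the room that is left for business packets, define for $0\le x\le q$
\[
F_t(x)=x-\#\{\text{economy packets present at time $t$ and due by }t+x\}\;.
\]
This function is determined by the state at time $t$.

\begin{lemma}
\label{lem:F}
The following hold along every run.
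\begin{enumerate}
\item[(i)] $F_t(x)$ is the number of rounds in $(t,t+x]$ that serve either a business packet or an economy packet due after $t+x$.
\item[(ii)] $F_t$ is nondecreasing, and $0\le F_t(x)\le x$.
\item[(iii)] $F_{t+j}(x)\ge F_t(x)-j$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every packet present at time $t$ and due by $t+x$ is served in $(t,t+x]$, and packets born after time $t$ are due after $t+q$. This gives (i). The economy packets present have distinct due dates, all greater than $t$, which gives (ii). Claim (iii) is trivial for $j\ge x$. For $j<x$, (ii) and (i) give $F_{t+j}(x)\ge F_{t+j}(x-j)\ge F_t(x)-j$.\qed
\end{proof}

The next lemma bounds the delay that a business packet can secure against all of its competitors. Its proof uses the potential of the variable drift method~\cite{Jo}.

\begin{lemma}
\label{lem:secure}
Let $h$ be an integer and $\kappa>0$, with $\kappa h\ge1$. Suppose that $F_t(x)\ge n+2\kappa x$ for all $h<x\le q$. In a competitive profile, conditional on the history up to time $t$, the expected service round of each business packet present at time $t$ is at most
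\[
t+h+\frac{8L^2}{\kappa^3h}\;.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound when the packet is myopic from time $t$ on and the other business packets act arbitrarily. Write its current ticket as $t+X$. Then $X\le q$, and $X$ never increases. Fix an integer $y$ with $h<y\le q$, and let $m=\lfloor\kappa y\rfloor$. We have $m\ge\kappa y/2$. Also $m<y$, since $y\ge F_t(y)\ge2\kappa y$.

Consider a period of round $t+j$, where $1\le j\le m$, that starts with $X\ge y$. There are $X-j-1$ idle packets ahead of ours, and at most $n-1$ of them are business packets. An economy packet that cannot take the ticket $t+X$ was already present at time $t$, so there are at most $X-F_t(X)$ of these. The number of packets ahead that would make an offer is therefore at least
\[
F_t(X)-n-j\ge2\kappa X-\kappa y\ge\kappa X\;.
\]
They are at distinct distances, and each is met with probability $\mu$. So the expected decrease of $X$ in this period is at least $\mu\kappa^2X^2/2$.

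Let $\Phi(X)=\sum_{x=1}^X\max(x,y)^{-2}$, so that $0\le\Phi\le2/y$. A decrease of $X\ge y$ by $\ell$ lowers $\Phi$ by at least $\ell/X^2$. Thus each of the first $bm$ periods that starts with $X\ge y$ lowers $\Phi$ by at least $\mu\kappa^2/2$ in expectation. Let $\pi_y$ be the probability that the final value of $X$ is at least $y$. Then $bm\,\pi_y\,\mu\kappa^2/2\le2/y$, and so $\pi_y\le8L^2/(\kappa^3y^2)$. The expected final value of $X$ is at most $h+\sum_{y>h}\pi_y$, which proves the lemma.\qed
\end{proof}

\textbf{Open and Closed Blocks.}
The hypothesis of Lemma~\ref{lem:secure} may fail for long stretches, because due dates can cluster. We show that little delay is left unused in those stretches.

Fix $\delta\in(0,1)$ and a positive integer $H$. Starting at time $0$, divide the rounds into consecutive blocks as follows. Suppose that a block starts at time $t$. If $F_t(x)\ge\delta x$ for all $x\le q$, the block is \emph{open} and consists of the next $H$ rounds. Otherwise, take the least $x$ with $F_t(x)<\delta x$. The block is then \emph{closed} and consists of the next $\lceil x/2\rceil$ rounds. The kind and the length of a block are known when it starts. This is a greedy covering of the sort used in proofs of the maximal ergodic inequality.

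\begin{lemma}
\label{lem:closed}
In every closed block, the average of $s_u/D$ is at most $4\delta$.
\end{lemma}

\begin{proof}
Let $t$ and $x$ define the block, and let $u=t+j$ be one of its rounds. If it serves an economy packet, then by Lemma~\ref{lem:F}(i) it is counted in $F_t(y)$ whenever $j\le y<j+s_u$. The number of such $y\le x$ is
\[
\min(s_u,x-j+1)\ge\min(s_u,x/2)\ge\frac x2\cdot\frac{s_u}D\;.
\]
On the other hand, $\sum_{y=1}^xF_t(y)\le xF_t(x)<\delta x^2$. So the sum of $s_u/D$ over the block is at most $2\delta x\le4\delta\lceil x/2\rceil$.\qed
\end{proof}

For the open blocks we use the fact that exactly $n$ business packets are in the queue in every round. If much delay were left unused, the delays that these packets could secure would add up to less than $n$ per round, and some packet would gain by deviating.

\begin{theorem}
\label{the:optimal}
If the economy slots have a common deadline, every competitive profile satisfies
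\[
\rho^*-33\,(L/n)^{2/13}\le\rho\le\rho^*\;.
\]
In particular, this holds at a compensatory price for every SPE with myopic economy packets, and such equilibria exist.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:bench}, and existence is Lemma~\ref{lem:exist}. We show that $\rho\ge\rho^*-10\delta$ whenever $1/\delta\ge2$ is an integer and
\begin{equation}
\label{equ:n}
n\ge23\,\delta^{-13/2}L\;.
\end{equation}
This suffices. Indeed, let $a=(n/(23L))^{2/13}$, so that $20/a\le33(L/n)^{2/13}$. If $a<2$, the lower bound is trivial. Otherwise take $1/\delta=\lfloor a\rfloor\ge a/2$.

Use the blocks with $H=n/\delta^2$, and put $N=\lfloor(1+\delta)n\rfloor$. Call a time $t\ge0$ \emph{covered} if round $t+1$ lies in an open block. Negative times are not covered.

\emph{Step 1: a guarantee at covered times.}
For a covered time $t$, let $h_t$ be the largest $x\le q$ with $F_t(x)\le N$. Then $h_t\ge n$. For $h_t<x\le q$ we have $F_t(x)-n\ge\delta n$, and Lemma~\ref{lem:F}(iii) gives
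\[
\delta x\le F_t(x)+H\le(F_t(x)-n)(1+\delta^{-1}+\delta^{-3})\le2\delta^{-3}(F_t(x)-n)\;.
\]
Take $\kappa=\delta^4/4$. By~(\ref{equ:n}), $\kappa h_t\ge1$ and $8L^2/(\kappa^3h_t)\le512L^2/(\delta^{12}n)\le\delta n$. By Lemma~\ref{lem:secure}, every business packet present at time $t$ has conditional expected service round at most $t+h_t+\delta n$.

If $t$ is the start of an open block, then $\delta h_t\le F_t(h_t)\le2n$, and so
\begin{equation}
\label{equ:start}
h_t\le2\delta H\le H\;.
\end{equation}
Call the first $2\delta H$ rounds of an open block \emph{initial}.

\emph{Step 2: nominal service rounds.}
The \emph{checkpoint} of a business packet is the first covered time at which it is present, if there is one. Its \emph{nominal service round} is $t+h_t$ if it has checkpoint $t$, and its actual service round if it has none. The checkpoint is a stopping time. By Step~1, the actual service round exceeds the nominal one by at most $\delta n$ in expectation, conditional on the history at birth.

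Let $M(z)$ be the number of business packets born before time $z$ whose nominal service round is at least $z$. With actual service rounds this number would be exactly $n$. At most $T+q$ packets are born up to time $T$, and both actual and nominal lifetimes are bounded. Summing the lifetimes gives
\begin{equation}
\label{equ:Mlow}
\E\sum_{z=1}^TM(z)\ge(1-\delta)nT-O(1)\;.
\end{equation}

\emph{Step 3: unused delay lowers the nominal count.}
Let $Z(z)$ be the number of rounds $u\ge1$ in $[z-n,z-1]$ that serve an economy packet due at $z$ or later. We claim that, along every run,
\begin{equation}
\label{equ:Mup}
M(z)+Z(z)\cdot\mathbf 1[z\text{ in an open block}]\le N+1+n\cdot\mathbf 1[z\text{ initial}]\;.
\end{equation}
Divide the packets counted in $M(z)$ into three sets:
\begin{itemize}
\item $A$, those whose checkpoint is their time of birth;
\item $B$, those with no checkpoint before time $z$;
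\item $C$, those whose checkpoint is after their birth and before time $z$.
\end{itemize}
If a packet of $C$ has checkpoint $t$, then $t-1$ is not covered, so an open block starts at $t$. By~(\ref{equ:start}), $z$ is an initial round of this block. Only $n$ business packets are present at its start. Hence $|C|\le n\cdot\mathbf 1[z\text{ initial}]$.

A packet of $B$ is actually present at time $z-1$, and no time from its birth to $z-1$ is covered. Hence $|B|\le n$, and $B$ is empty if $z$ lies in an open block. Since $Z(z)\le n$, this proves~(\ref{equ:Mup}) when $A$ is empty.

Otherwise, let $t$ be the earliest time of birth in $A$. It is covered, so all packets of $B$ are born after $t$. Thus the packets of $A\cup B$ have distinct times of birth in $[t,z-1]$. A business packet is born at a time $u\ge1$ only if round $u$ serves a business packet. So these times differ from the rounds counted in $Z(z)$. There are two cases.
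\begin{itemize}
\item If $t\ge z-n$, all these times and rounds lie in $[z-n,z-1]$. Hence $|A|+|B|+Z(z)\le n$.
\item If $t<z-n$, all of them except $t$ lie in $(t,z-1]$, and by Lemma~\ref{lem:F}(i) they are counted in $F_t(z-1-t)$. Since $z\le t+h_t$, this number is at most $N$. Hence $|A|+|B|+Z(z)\le N+1$.
\end{itemize}
This proves~(\ref{equ:Mup}).

\emph{Step 4: summation.}
At most $2\delta T+O(1)$ of the first $T$ rounds are initial, and $N+1\le(1+2\delta)n$ by~(\ref{equ:n}). Combining~(\ref{equ:Mlow}) and~(\ref{equ:Mup}), we obtain
\[
\E\sum_{z\le T\text{ in open blocks}}Z(z)\le5\delta nT+O(1)\;.
\]
Let $u$ be a round of an open block that is not among its last $n$ rounds. It is counted in $Z(z)$ for $\min(s_u,n)\ge ns_u/D$ rounds $z$ of the same block. So these rounds contribute at most $5\delta T+O(1)$ to $\E\sum_{u\le T}s_u/D$. The last $n$ rounds of the open blocks contribute at most $\delta^2T+O(1)$. By Lemma~\ref{lem:closed}, the closed blocks contribute at most $4\delta T+O(1)$. Equation~(\ref{equ:loss}) now gives $\rho\ge\rho^*-10\delta$.\qed
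\end{proof}

With two values $V_b>V_e$, Equation~(\ref{equ:wealth}) gives $W^*-W=(V_b-V_e)(\rho^*-\rho)$. So the theorem also bounds the loss of wealth by $33(V_b-V_e)(L/n)^{2/13}$.

The same blocks determine the order of the business delay for every $n$. This extends the single-packet estimate of~\cite{EK} to any number of strategic buyers.

\begin{theorem}
\label{the:delay}
Let the economy slots have a common deadline $D\ge(1+\varepsilon)q$, where $0<\varepsilon\le1$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the mean business delay of every competitive profile satisfies
\[
\max(n,L/2)\le n/\rho\le C_\varepsilon(n+L)\;.
\]
The lower bound holds for all strategy profiles.
\end{theorem}

\begin{proof}
The lower bound follows from $\rho\le1$ and Lemma~\ref{lem:bench}. For the upper bound, take
\[
\delta=\frac\varepsilon{16},\qquad\kappa=\frac\delta4,\qquad h=\Big\lceil\frac{n+L}\kappa\Big\rceil,\qquad H=\Big\lceil2h+\frac{16L^2}{\kappa^3h}\Big\rceil\;.
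\]
Then $H=O_\varepsilon(n+L)$. At the start $t$ of an open block, $F_t(x)\ge\delta x\ge n+2\kappa x$ for $h<x\le q$. By Lemma~\ref{lem:secure} and Markov's inequality, each of the $n$ business packets present is served within the block with conditional probability at least $1/2$. Let $\omega(T)$ be the expected fraction of the first $T$ rounds that lie in open blocks. It follows that
\[
\rho(T)\ge\frac n{2H}\,\omega(T)-o(1)\;.
\]
By~(\ref{equ:loss}) and Lemma~\ref{lem:closed}, $\rho^*-\rho(T)\le4\delta+\omega(T)+o(1)$. Since $\rho^*\ge\varepsilon/2$, the two inequalities give $\rho\,(1+2H/n)\ge\varepsilon/4$. Thus $n/\rho\le4(n+2H)/\varepsilon$.\qed
\end{proof}

Theorem~\ref{the:optimal} and Lemma~\ref{lem:bench} together locate the threshold for efficiency.

\begin{corollary}
Fix $\varepsilon\in(0,1]$, and consider a sequence of economies, each with a common economy deadline $D\ge(1+\varepsilon)q$. If $n/\sqrt{q/b}\to\infty$, then $\rho/\rho^*\to1$ uniformly over all competitive profiles. If $n/\sqrt{q/b}\to0$, then $\rho/\rho^*\to0$ uniformly over all strategy profiles.
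\end{corollary}

\section{Conclusion}
\label{sec:concl}

At a strict posted price, subgame perfection forces packets to trade. With enough business packets of a common value and long economy deadlines, it also forces them to collect most of the possible gain. When the economy packets are myopic and have a common deadline, random pairing approaches central scheduling once the number of business packets is large compared with $\sqrt{q/b}$.

Several questions remain. We do not know whether the factor and the logarithm in Theorem~\ref{the:strict} are necessary. Theorem~\ref{the:optimal} is of asymptotic interest, and its exponent has not been optimized. It needs a common deadline, and we have shown that myopic selling is an exact best response only at a compensatory price. Our players are packets, so joint deviations by all packets of a flow are not covered. Finally, we have not treated the fiat money scenario of~\cite{EK}.

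\end{document}
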